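\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sub}{\mathcal{E}}
\newcommand{\jb}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Identifiability of Interventional Stochastic Differential Equations\\ with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what finitely many interventional stationary distributions reveal about the drift of a contractive stochastic differential equation (SDE) when the law of the noise is unknown, as it is under latent confounding. In each environment the drift must average to zero. We prove that near a generic nonlinear drift these balance equations are the only constraints. If a small localized change of the drift respects them, then one noise process reproduces all the observed distributions exactly, even when the true noise is Brownian. If the true noise also has bursts, however rare, the change need not be localized. For two-layer drifts of rank $r$ in dimension $n$ this gives a sharp count at every noise level. With $n+r$ generic shifts the weights are identified whatever the noise is. Under noise with bursts, $n+r-2$ shifts fail even locally, and no finite number suffices if the activations are unknown.
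\end{abstract}

\section{Introduction}

Many experiments observe a dynamical system only after it has settled. A perturbation screen in single-cell genomics, for example, returns one sample of cells per perturbation and no trajectories. A common approach treats each sample as drawn from the stationary distribution of an SDE and tries to infer the drift, which encodes the regulatory network~\citep{varando2020,lorch2024}.

\citet{zweig2025} raised the question of how many shift interventions this takes, and found that noise helps. For a drift $A\sigma(Bx)-x$ of rank $r$ in dimension $n$, the noiseless system needs at least $n-r$ interventions. With small Brownian noise, on the order of $r^2$ interventions recover the weights as the noise level tends to zero, even if the activation is unknown. The saving comes from the shape of the stationary distributions, which is read through the Fokker--Planck equation.

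That equation presumes that the noise is white and of known law. Real cells are also driven by unmeasured factors that act on many genes at once and persist in time~\citep{shahrezaei2008}. Such factors are latent confounders. They turn the noise into a process of unknown law, for which no Fokker--Planck equation is available.

Protection against confounding is the usual reason to intervene. The same unknown noise law must explain every environment, and each environment supplies a whole distribution on $\R^n$. One may therefore hope that a few environments eliminate the noise and leave infinitely many constraints on the drift. This leads to our question:
\begin{center}
\textit{What do $k$ interventional stationary distributions determine about the drift,\\ if all we know about the noise is that the interventions do not change it?}
\end{center}

\paragraph{Contributions} Stationarity gives $n$ evident equations per environment, because the average drift must vanish. We call these the balance equations.
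\begin{itemize}
\item We prove that the balance equations are locally complete (Theorem~\ref{thm:main}). The result is nonparametric, holds at every noise level, and is not limited to shift interventions. Finitely many shifts therefore neither identify a generic drift on any open set nor, in general, predict a new shift.
\item We determine the number of interventions needed for two-layer drifts with a known activation (Theorem~\ref{thm:count}). The threshold for local identification is exactly $n+r-1$, and $n+r$ interventions give global identification. Low rank does not make this number independent of $n$.
\item We show that for unknown activations no finite number of generic shifts identifies the weights, although an infinite sequence does (Theorem~\ref{thm:activation}).
\end{itemize}

\section{Setup}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\jb{x}=(1+|x|^2)^{1/2}$, $\|\cdot\|$ for the spectral norm, and $Jf$ for the Jacobian of $f$. Scalar functions act on vectors elementwise, and $e_j$ is the $j$th standard basis vector. The symbol $\lesssim$ hides a positive constant. The image of a measure $\mu$ under a Markov kernel $P$ is $\mu P$.

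For $\alpha,\Lambda>0$, let $\mathcal V(\alpha,\Lambda)$ be the set of smooth $\Lambda$-Lipschitz vector fields on $\R^n$ that have bounded derivatives of each positive order and satisfy
\[
(v(x)-v(y))\cdot(x-y)\le-\alpha|x-y|^2 .
\]
A drift is \emph{contractive} if it lies in one of these sets. It then has exactly one zero.

\subsection{SDEs with General Noise}

A \emph{noise} is a c\`adl\`ag process $(\xi_t)_{t\in\R}$ in $\R^n$ with $\xi_0=0$, stationary increments, $\sup_{0\le t\le1}\E|\xi_t|<\infty$, and mean zero. It need not be Gaussian or Markov, and its coordinates may be dependent. We read
\begin{equation}\label{eq:sde}
dX_t=v(X_t)\,dt+d\xi_t
\end{equation}
as an integral equation, path by path. The following facts are standard, and a short proof is in the appendix.

\begin{proposition}\label{prop:balance}
Let $v$ be contractive and let $\xi$ be a noise. Then \eqref{eq:sde} has a stationary solution, which is almost surely the only solution on $\R$ with tight one-time laws. Its one-time law $\mu$ depends only on $v$ and the law of $\xi$, has a finite first moment, and satisfies $\int v\,d\mu=0$.
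\end{proposition}

\subsection{Interventional SDEs}

There are $k$ environments, with contractive drifts $v_1,\dots,v_k$ and a common noise law. We observe their stationary distributions $\mu_1,\dots,\mu_k$. Contractive drifts $\tilde v_1,\dots,\tilde v_k$ are \emph{compatible} with the data if there is a single noise $\tilde\xi$ under which $\tilde v_i$ has stationary distribution $\mu_i$ for every $i$. No amount of stationary data from these environments can rule out compatible drifts. By Proposition~\ref{prop:balance}, compatibility implies the \emph{balance equations}
\begin{equation}\label{eq:balance}
\int\tilde v_i\,d\mu_i=0,\qquad i=1,\dots,k .
\end{equation}

For \emph{shift interventions}, $v_i=v+c_i$, where the $c_i$ are the columns of a known matrix $C\in\R^{n\times k}$. In this case we call $\tilde v$ compatible if the drifts $\tilde v+c_i$ are, and \eqref{eq:balance} reads $\int(\tilde v-v)\,d\mu_i=0$.

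\section{Related Work}

\subsection{Identifiability from Stationary Distributions}

For linear drifts, identifiability has been studied under sparsity~\citep{dettling2023}, under interventions~\citep{salehkaleybar2026}, with non-Gaussian noise~\citep{recke2026}, and with latent coordinates~\citep{vicente2026}. \citet{schwank2026a,schwank2026b} identify nonparametric drifts from one stationary density when the graph and the diffusivity are known, first for acyclic graphs and then, under a concavity condition, for graphs without 2-cycles. Each of these works fixes the temporal structure of the noise.

The closest work is \citet{zweig2025}, from which we take the problem of counting shifts, the contractive setting, and the two-layer parameterization. Their noiseless lower bound concerns point masses, which plainly carry only $n$ numbers each. Our lower bounds concern full densities, all of which must be matched exactly by one noise.

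\subsection{Interventions and Latent Confounding}

Shift interventions can identify static linear cyclic models with hidden confounders~\citep{rothenhausler2015}. If the environment is viewed as an instrument, then \eqref{eq:balance} is an instrumental variable condition in the sense of \citet{newey2003}. \citet{pennig2026} develop such conditions for continuous-time processes, and \citet{dieball2026} use lagged states as instruments against correlated noise when trajectories are available. In systems biology, flux balance relations are used because they survive arbitrary unmodeled dynamics~\citep{hilfinger2016,wittenstein2022}.

Thus the necessity of \eqref{eq:balance} is not new. Our contribution is its sufficiency. The nearest analogue that we know is the theorem of \citet{evans2018}, that the nested Markov constraints are all the equality constraints of a discrete Bayesian network with latent variables.

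\subsection{Techniques}

Our confounder keeps track of the states that a cell would occupy in all environments, in the spirit of the response variables of \citet{balke1997}. Deriving lower bounds on transition laws from controllability is a known method; see \citet{agrachev2007}. The dimension count in our upper bound follows the idea of \citet{sontag2002}. We also use heat kernel estimates of \citet{menozzi2021}.

\section{Main Results}

We first characterize the compatible drifts without a parametric form, and then apply the characterization to two-layer networks. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Nonparametric case}

The characterization holds at every true noise of the following form.

\begin{assumption}\label{ass:noise}
The true noise is $\xi_t=QW_t+\int_0^tU_s\,ds+N_t$, where $W$, $U$ and $N$ are independent and:
\begin{enumerate}
\item $W$ is a standard Brownian motion and $Q$ is an invertible matrix.
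\item The confounder $U$ is a stationary, centered process with continuous paths, bounded by a constant.
\item Either $N=0$, or $N$ is a compound Poisson process with rate $\lambda>0$ and jump density $\nu(x)\propto\jb{x}^{-n-1}e^{-\beta\jb{x}}$ for some $\beta>0$. In the second case we say that the noise \emph{has bursts}.
\end{enumerate}
\end{assumption}

The choice $Q=\sqrt\epsilon I$, $U=0$, $N=0$ is the noise of \citet{zweig2025}. The confounder may have any dependence across time and coordinates. Bursts may be arbitrarily rare, and their only role is to control the far tails.

We also need the environments to respond differently to a common displacement.

\begin{assumption}\label{ass:span}
Let $x_i^*$ be the zero of $v_i$ and put $V_i(x)=v_i(x_i^*+x)$. There is a subspace $\Sub\subseteq\R^n$ such that:
\begin{enumerate}
\item $V_i(x+z)-V_1(x)\in\Sub$ for all $i$, all $x\in\R^n$ and all $z\in\Sub$.
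\item The vectors $(V_i(x)-V_1(x))_{i=2}^k$, for $x\in\R^n$, span $\Sub^{k-1}$.
\end{enumerate}
\end{assumption}

For unstructured drifts we take $\Sub=\R^n$, and the first condition is empty. Smaller subspaces accommodate low rank. For distinct shifts and $\Sub=\R^n$, the second condition fails for linear $v$ but is generic. It is stable under small perturbations, and it can be achieved by adding arbitrarily small bumps to $v$. To see this, choose $n(k-1)$ points $y_l$ so that all the points $x_i^*$ and $x_i^*+y_l$ are distinct, and adjust the values $v(x_i^*+y_l)$ independently.

We measure a perturbation $w=(w_1,\dots,w_k)$ of the drifts by
\[
\|w\|_*=\max_i\,\sup_x\frac{|w_i(x)|+|\nabla\cdot w_i(x)|}{\jb{x}} .
\]

\begin{theorem}\label{thm:main}
Let $v_1,\dots,v_k\in\mathcal V(\alpha,\Lambda)$, let Assumptions~\ref{ass:noise} and~\ref{ass:span} hold, and fix $R>0$. There is $\delta>0$ with the following property. Let $\tilde v_i=v_i+w_i\in\mathcal V(\alpha,\Lambda)$, where the $w_i$ take values in $\Sub$ and $\|w\|_*\le\delta$. If the noise has no bursts, suppose also that $w_i(x)=0$ for $|x|>R$. Then
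\[
\tilde v_1,\dots,\tilde v_k\ \text{are compatible}\quad\Longleftrightarrow\quad\int\tilde v_i\,d\mu_i=0\ \text{ for all } i .
\]
\end{theorem}

The noise that we construct is close to the true one. It evolves like $\xi$ except at random times, which occur at a rate $O(\|w\|_*)$. At those times it makes an extra jump and the confounder switches to another path.

We outline the proof for $U=0$. Drive all $k$ environments by the same noise, and describe the joint state by the position $x$ of the first environment and the differences $z$ between the others and the first. The noise moves $x$ freely, but it cancels from the equation for $z$. Changing the drift by $w_i$ leaves a defect $\nabla\cdot(w_ip_i)$ in the forward equation of the density $p_i$ of $\mu_i$. We write down one signed density $\theta(x,z)$ whose $k$ marginals are these defects. When the balance equations hold, the $z$-marginal of $\theta$ vanishes. Adding $\theta$ then only relocates mass in $x$ at fixed $z$, which a jump of the noise can do. Finally, Assumption~\ref{ass:span} makes the joint system controllable, so there is enough mass available to relocate.

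\begin{corollary}\label{cor:nonparam}
Consider shift interventions, and let Assumptions~\ref{ass:noise} and~\ref{ass:span} hold with $\Sub=\R^n$.
\begin{enumerate}
\item For each nonempty open $\Omega\subseteq\R^n$, there is a subspace of $C_c^\infty(\Omega;\R^n)$ of codimension at most $nk$ such that, for each $w$ in it, $v+tw$ is compatible for all sufficiently small $t$.
\item Let $\mu$ be the true stationary distribution under a new shift. Unless $\mu$ is a linear combination of $\mu_1,\dots,\mu_k$, some drift and noise reproduce $\mu_1,\dots,\mu_k$ exactly and mispredict $\mu$.
\end{enumerate}
\end{corollary}

\paragraph{Infinitely many interventions.} The finiteness of $k$ matters. If $v=\nabla\phi$ and $\xi=\sqrt\epsilon W$, the stationary density under the shift $c$ is proportional to $\exp(2(\phi(x)+c\cdot x)/\epsilon)$. Balance for all $c$ in an open set says that the Laplace transform of $(\tilde v-v)e^{2\phi/\epsilon}$ vanishes on an open set, and so $\tilde v=v$.

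\subsection{Two-layer case}

Now let $v(x)=A\sigma(Bx)-x$, with $A\in\R^{n\times r}$, $B\in\R^{r\times n}$ and $1\le r\le n$, and consider shift interventions. Write $a_j$ for the columns of $A$ and $b_j$ for the rows of $B$. Call an activation \emph{sigmoidal} if it has the form $\tau t+\rho(t)$, where $\tau\ge0$, $\rho$ is odd and has a finite limit at infinity, and $\rho'$ extends to a bounded holomorphic function on a strip around the real axis.

\begin{assumption}\label{ass:net}
The activation $\sigma(t)=\tau t+\rho(t)$ is sigmoidal, with $\rho'>0$. The weights belong to the set $\mathcal N$ of pairs $(A,B)$ of rank $r$ matrices with $|b_j|=1$ for all $j$ and
\[
\sup_{h\in\R^r}\|A\diag(\sigma'(h))B\|<1 .
\]
\end{assumption}

This allows $\tanh$, $\arctan$, and the activation $0.7t+0.3\tanh t$ from the experiments of \citet{zweig2025}. The norm bound makes $v$ contractive. We require neither orthogonal nor random weights. The phrase ``almost every $C$'' refers to Lebesgue measure, so the statements hold almost surely for Gaussian shifts.

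\begin{theorem}\label{thm:count}
Let Assumption~\ref{ass:net} hold, with $\sigma$ known, and let $\xi$ be any noise. For almost every $C\in\R^{n\times k}$:
\begin{enumerate}
\item If $k\ge n+r$, every compatible pair in $\mathcal N$ equals $(A,B)$ up to a signed permutation of the neurons.
\item If $k=n+r-1$, the pair $(A,B)$ is isolated among the compatible pairs in $\mathcal N$.
\item If $k\le n+r-2$ and $\xi$ satisfies Assumption~\ref{ass:noise} with bursts, then near $(A,B)$ the compatible pairs $(\tilde A,\tilde B)\in\mathcal N$ with $\im\tilde A=\im A$ form a $C^1$ manifold of dimension $r(n+r-1-k)$.
\end{enumerate}
\end{theorem}

The count has a simple reading. Once $k\ge r$, the data determine $\im A$. Each neuron then has $n-1$ unknown input weights and $r$ unknown mixing weights, and each environment gives one equation per neuron. Theorem~\ref{thm:main} turns this count into a lower bound against every method, including those that use the full distributions.

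The upper bound uses only \eqref{eq:balance}. For $k\ge n+r$, the true weights are therefore, up to signed permutation, the only zero in $\mathcal N$ of the loss $\sum_i|\int\tilde v\,d\mu_i+c_i|^2$. This loss involves no noise model and no small noise approximation.

\paragraph{Unknown activations.} Suppose now that a competing drift may be any contractive field
\begin{equation}\label{eq:competitor}
\tilde v(x)=\sum_{j=1}^r\tilde a_j\,\tilde\sigma_j(\tilde b_j\cdot x)-x
\end{equation}
with unit vectors $\tilde b_j$ and sigmoidal activations $\tilde\sigma_j$.

\begin{theorem}\label{thm:activation}
Let Assumption~\ref{ass:net} hold.
\begin{enumerate}
\item Let $\xi$ satisfy Assumption~\ref{ass:noise} with bursts, and let $k$ be any finite number. For almost every $C$, \emph{every} $(\tilde A,\tilde B)\in\mathcal N$ that is sufficiently close to $(A,B)$ and has $\im\tilde A=\im A$ gives the weights of a compatible drift \eqref{eq:competitor}. The activations can be chosen so that $\tilde\sigma_j-\sigma$ and each of its derivatives tend to zero uniformly as $(\tilde A,\tilde B)\to(A,B)$.
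\item Let $\xi$ be any noise, and observe an infinite sequence of shifts that is dense in some nonempty open set. Then every compatible drift \eqref{eq:competitor} has, after a permutation, $\tilde b_j=\pm b_j$ and $\tilde a_j$ a nonzero multiple of $a_j$ for all $j$.
\end{enumerate}
\end{theorem}

The first part includes competitors with orthonormal weights whenever the true weights are orthonormal. So for finitely many generic shifts one can dispense with knowing the activation, as \citet{zweig2025} do, or with knowing the noise, as in Theorem~\ref{thm:count}, but not with both.

\section{Discussion}

Theorem~\ref{thm:main} separates what the interventions contribute from what the noise model contributes. A method that distinguishes two nearby drifts with the same balance does so through its assumptions on the noise.

The theorem has several limits. It is local, and $\delta$ depends on the true model and on $k$. Far from the truth there are also inequality constraints. For example, a compatible drift with contraction rate $\alpha$ forces $\mu_i$ and $\mu_j$ to have a coupling at distance at most $|c_i-c_j|/\alpha$. Next, changing the weights of a network is not a localized perturbation, so our network lower bounds use bursts. We do not know whether they hold when the true noise is exactly Brownian. Finally, the extra jumps in our construction depend on the Brownian path. Requiring the competing noise to be a Brownian motion plus an \emph{independent} confounder gives a smaller model, in which more may be identifiable. All our results are at the population level.

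\section{Conclusion}

When the law of the noise is unknown, an interventional stationary distribution places exactly the $n$ balance equations on nearby nonlinear drifts. For two-layer networks this fixes the number of interventions at $n+r-1$ for local identification and at most $n+r$ for global identification. It remains to find the weakest assumptions on the noise, or the least temporal information, that bring this number below the ambient dimension.

\appendix

\section{Proofs of Results}\label{sec:proofs}

\subsection*{Proof of Proposition~\ref{prop:balance}}

Let $X$ and $X'$ solve \eqref{eq:sde} with the same noise and with drifts $v\in\mathcal V(\alpha,\Lambda)$ and $v'$. Their difference is absolutely continuous, and Gr\"onwall's inequality gives
\begin{equation}\label{eq:contract}
|X_t-X'_t|\le e^{-\alpha(t-s)}|X_s-X'_s|+\alpha^{-1}\sup|v-v'|,\qquad s\le t .
\end{equation}
Taking $v'=v$ and $s\to-\infty$ proves uniqueness among tight solutions.

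For existence, let $S_t=\int_{-\infty}^te^{s-t}(\xi_t-\xi_s)\,ds$. This process is stationary and integrable, and $dS=-S\,dt+d\xi$. In terms of $Y=X-S$, the equation becomes $\dot Y=v(Y+S)+S$. Its solution $Y^{(s)}$ started from zero at time $s$ obeys
\[
|Y^{(s)}_t|\le\bar Y_t:=\int_{-\infty}^te^{-\alpha(t-t')}|v(S_{t'})+S_{t'}|\,dt',
\]
and $\bar Y_t$ is integrable. For $s'<s$, \eqref{eq:contract} gives $|Y^{(s')}_t-Y^{(s)}_t|\le e^{-\alpha(t-s)}\bar Y_s$, which tends to zero as $s\to-\infty$. The limit gives an integrable solution $X$. It is a function of the increments of $\xi$ that commutes with time shifts, so it is stationary. Taking expectations in $X_1-X_0=\int_0^1v(X_t)\,dt+\xi_1$ gives $\int v\,d\mu=0$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Compatibility implies balance by Proposition~\ref{prop:balance}. For the converse, assume that $\int w_i\,d\mu_i=0$ for all $i$, and that $\|w\|_*\le1$.

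Translate the $i$th environment by $x_i^*$, which does not affect the noise, and keep the names $w_i$ and $\mu_i$. The true drifts are now $V_i$, with $V_i(0)=0$. The competing drifts are $\tilde V_i=V_i+w_i$, with $|w_i|+|\nabla\cdot w_i|\lesssim\|w\|_*\jb{x}$. If there are no bursts, set $\lambda=1$ and let $\nu$ be the point mass at zero. Then $N$ is compound Poisson in both cases.

Let $M$ bound $|U|$. Let $\mathcal U$ be the space of continuous paths $u:\R\to\R^n$ bounded by $M$, with locally uniform convergence, and let $\mathbb P$ be the law of $U$. Write $u^t=u_{t+\cdot}$ for the shifted path. \emph{Constants in this proof never depend on $w$ or $u$.} For $u\in\mathcal U$, let $\mu_{i,u}$ be the law at time $0$ of the solution of
\begin{equation}\label{eq:quenched}
dX_t=(V_i(X_t)+u_t)\,dt+Q\,dW_t+dN_t
\end{equation}
started in the infinite past. This limit exists by \eqref{eq:contract}, since solutions started from zero have bounded second moments. The law at time $t$ is $\mu_{i,u^t}$, the map $u\mapsto\mu_{i,u}$ is weakly continuous, and $\mu_i=\int\mu_{i,u}\,\mathbb P(du)$.

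We need four lemmas. The first controls the true densities.

\begin{lemma}\label{lem:tails}
Each $\mu_{i,u}$ has a $C^1$ density $p_{i,u}$ with $p_{i,u}+|\nabla p_{i,u}|\lesssim1$. If there are bursts, then
\[
p_{i,u}(x)+|\nabla p_{i,u}(x)|\lesssim\nu(x)/\jb{x}.
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Let $P^u_t$ be the transition kernel from time $-t$ to time $0$ of \eqref{eq:quenched} without $N$. We use \citet[Theorem~1.2(i),(iv) and Remark~1.3]{menozzi2021}. For a constant invertible diffusion matrix and a drift that is uniformly Lipschitz in space and bounded at the origin, it states that the density of $P_1^u(y,\cdot)$ at $x$, and its gradient in $x$, are at most
\[
K\exp(-|x-\varphi(y)|^2/K).
\]
Here $\varphi$ is the flow map of the drift over the unit time interval, and $K$ depends only on those bounds, $Q$ and $n$. The density is smooth because our drift is. Without bursts, $\mu_u=\mu_{u^{-1}}P_1^u$, and the lemma follows.

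With bursts, let $G(x)=e^{\beta\jb{x}}$. Then $G(x+y)\le G(x)G(y)$ and $\int G\,d\nu<\infty$. The generator of \eqref{eq:quenched}, applied to $G$, is at most $(K_1-\alpha\beta|x|^2/\jb{x})G\le K_2-G$ for some constants $K_1,K_2$. Dynkin's formula and Fatou's lemma give $\int G\,d\mu_u\lesssim1$. Conditioning on the last burst in $[-1,0]$ gives
\begin{equation}\label{eq:lastburst}
\mu_u=e^{-\lambda}\mu_{u^{-1}}P_1^u+\int_0^1\lambda e^{-\lambda t}(\mu_{u^{-t}}*\nu)P_t^u\,dt .
\end{equation}
Since $|\varphi(y)|\le e^{-\alpha}|y|+M$, we have
\[
\exp(-|x-\varphi(y)|^2/K)\lesssim\exp(-\beta e^{\alpha}|x-\varphi(y)|)\lesssim e^{-\beta e^\alpha|x|}\,G(y).
\]
So the density of the first term of \eqref{eq:lastburst} and its gradient are $\lesssim e^{-\beta e^\alpha|x|}$.

Put $\omega_m=\jb{x}^{-m}/G$, so that $\nu$ is proportional to $\omega_{n+1}$. Let $q_u=\mu_u*\nu$. Since $|\nabla\nu|\lesssim\nu$, we have $|\nabla q_u|\lesssim q_u$. We claim that
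\begin{equation}\label{eq:gain}
q_u\lesssim\omega_m\ \text{ for all }u\quad\Longrightarrow\quad p_u+|\nabla p_u|\lesssim\omega_{m+1}\ \text{ for all }u .
\end{equation}
For $t\le1$, let $\Phi$ be the random solution map over $[-t,0]$ without bursts. It is a diffeomorphism. Because the noise is additive, the first two derivatives of $\Phi^{-1}$ have deterministic bounds. The density of $qP_t^u$ is $\E[q(\Phi^{-1}x)\det J\Phi^{-1}(x)]$. We have $|\Phi(0)|\le Z$, where $Z$ is a constant times $1+\sup_{[-1,0]}|W|$. By \eqref{eq:contract},
\[
|\Phi^{-1}x|\ge e^{\alpha t}|x-\Phi(0)|\ge(1+\alpha t)|x|-e^\alpha Z .
\]
The function $\omega_m$ decreases in $|x|$ and has a Lipschitz logarithm. Hence
\[
\omega_m(\Phi^{-1}x)\lesssim e^{K_3Z}e^{-\alpha\beta t|x|}\,\omega_m(x).
\]
The variable $Z$ has all exponential moments, and $\int_0^1e^{-\alpha\beta t|x|}dt\lesssim1/\jb{x}$. This bounds the second term of \eqref{eq:lastburst} and its gradient, and proves \eqref{eq:gain}.

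Finally, $Gq_u\le(G\nu)*(G\mu_u)$. This gives $q_u\lesssim\omega_0$. Suppose that $q_u\lesssim\omega_m$ with $m\le n$. By \eqref{eq:gain}, both $G\nu$ and $Gp_u$ are $\lesssim\jb{x}^{-m-1}$, and both have bounded integrals. Their convolution is then $\lesssim\jb{x}^{-m-1}$, because one of the two arguments has norm at least $|x|/2$. Thus $q_u\lesssim\omega_{m+1}$. By induction $q_u\lesssim\omega_{n+1}$, and one more use of \eqref{eq:gain} finishes the proof.
\end{proof}

We now run the competing environments together. Their joint state is $h=(x,z)\in H=\R^n\times\Sub^{k-1}$, where $z=(z^2,\dots,z^k)$. The state of environment $i$ is $x^i=x+z^i$, with $z^1=0$. (If $k=1$, the variable $z$ is absent.) Give $H$ the norm $|h|=\max_i|x^i|$. Let $\mathcal P_t^u$ be the transition kernel from time $-t$ to time $0$ of
\begin{equation}\label{eq:joint}
dx=(\tilde V_1(x)+u_s)\,ds+Q\,dW_s,\qquad\dot z^i=\tilde V_i(x+z^i)-\tilde V_1(x).
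\end{equation}
The first part of Assumption~\ref{ass:span} keeps $z$ in $\Sub^{k-1}$. Each $x^i$ solves its own equation, with drift $\tilde V_i$ and the common noise. By \eqref{eq:contract}, two solutions with the same noise approach each other at rate $\alpha$. On $H$, convolution with $\nu$ acts on $x$ and fixes $z$. Comparison with the solution started from zero gives a constant $K_0$ such that
\begin{equation}\label{eq:moment}
\int|h'|\,(\mathcal P_t^u(h,\cdot)*\nu)(dh')\le e^{-\alpha t}|h|+K_0 .
\end{equation}
Set
\[
\varrho=\frac{\lambda}{\lambda+\alpha},\qquad M_1=\frac{K_0+1}{1-\varrho},\qquad R_1=R+\max_i|x_i^*|+2 .
\]

\begin{lemma}\label{lem:minor}
There are $T,\kappa,\delta>0$ and an open ball $\mathcal Z\subset\Sub^{k-1}$, contained in the unit ball, such that if $\|w\|_*\le\delta$ then
\[
\mathcal P_t^u(h,dx\,dz)\ge\kappa\,\mathbf 1\{|x|<R_1,\ z\in\mathcal Z\}\,dx\,dz
\]
for all $u\in\mathcal U$, $|h|\le2M_1$ and $t\in[T,T+1]$.
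\end{lemma}

\begin{proof}
\emph{A family of forcing paths.} Replace the forcing $QW+\int u$ in \eqref{eq:joint} by a deterministic path, and first take $w=0$. Write the second equation as $\dot z=F(x,z)$. Without forcing, the origin is at rest.

We have $F(0,0)=0$, and the values of $F(\cdot,0)$ span $\Sub^{k-1}$. So the ranges of $J_xF(x,0)$ at finitely many points $x$ together span $\Sub^{k-1}$. Choose a smooth curve $\zeta:[0,1]\to\R^n$ through these points with $\zeta(0)=\zeta(1)=0$. The linear map
\[
C_c^\infty((0,1);\R^n)\to\Sub^{k-1},\qquad f\mapsto\int_0^1J_xF(\zeta(s),0)f(s)\,ds,
\]
is onto, since a vector orthogonal to its range is orthogonal to the range of every $J_xF(\zeta(s),0)$. Let $a\mapsto f_a$ be a linear right inverse, and put $I(a)=\int_0^1F(\zeta+f_a,0)\,ds$. The derivative of $I$ at zero is the identity. Fix $s_0>0$ such that $|I(a)-I(0)-a|\le s_0/4$ for $|a|\le s_0$.

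Let $\mathcal B=\{(y,a)\in H:|y|\le2R_1,\ |a|\le s_0\}$. Choose a smooth $\psi:[0,1]\to[0,1]$ with $\psi(1)=1$ that vanishes outside a short interval ending at $1$. If that interval is short enough, then $\eta_{y,a}=\zeta+f_a+y\psi$ satisfies
\[
\Big|\int_0^1F(\eta_{y,a},0)\,ds-I(a)\Big|\le s_0/8\quad\text{on }\mathcal B .
\]
Start at the origin and apply the forcing $\eta_{y,a}(s/\ell)$ for $0\le s\le\ell$. Uniformly on $\mathcal B$, we have $x_s=\eta_{y,a}(s/\ell)+O(\ell)$ and $z_s=O(\ell)$. The endpoint is therefore
\[
x_{\rm end}=y+O(\ell),\qquad z_{\rm end}=\ell\int_0^1F(\eta_{y,a},0)\,ds+O(\ell^2).
\]
Fix $\ell$ so small that on the compact set $\mathcal B$
\begin{equation}\label{eq:near}
|x_{\rm end}-y|<R_1,\qquad|z_{\rm end}/\ell-I(0)-a|<s_0/2,
\end{equation}
and so that $\mathcal Z=\{\ell(I(0)+a):|a|<s_0/2\}$ lies in the unit ball.

\emph{Stability.} On $[-t,0]$, let $\eta$ be zero until time $-\ell$ and then follow the forcing above. Use the drifts $\tilde V_i$, start from $h$, and add to $\eta$ a continuous path that starts at zero and has supremum norm at most $\varepsilon$. Starting from $h$ moves the endpoint by at most $2M_1e^{-\alpha T}$. By Gr\"onwall's inequality, the other two changes move it by at most $K_T(\delta+\varepsilon)$. Choose $T\ge\ell$ large, and then $\delta$ and $\varepsilon$ small, so that \eqref{eq:near} still holds.

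Fix the added path, and let $\Xi(y,a)=(x_{\rm end},z_{\rm end}/\ell-I(0))$. For $b_0\in\frac12\mathcal B$, the continuous map $b\mapsto b_0+b-\Xi(b)$ sends $\mathcal B$ into itself by \eqref{eq:near}. Brouwer's theorem gives $b_0\in\Xi(\mathcal B)$. So the endpoints cover $\{|x|<R_1\}\times\mathcal Z$. The endpoint is also Lipschitz in $(y,a)$ with a uniform constant. For each Borel subset $D$ of $\{|x|<R_1\}\times\mathcal Z$ it follows that
\begin{equation}\label{eq:volume}
\Leb\{(y,a)\in\mathcal B:\text{the endpoint lies in }D\}\gtrsim\Leb(D).
\end{equation}

\emph{Change of measure.} Start $W$ from zero at time $-t$, and define $g$ by $Qg_s=\eta_s-\int_{-t}^su$. Let $h_{\rm end}(y,a)$ be the endpoint under the forcing $\eta+QW$. For every $(y,a)$, the Cameron--Martin formula gives
\[
\mathcal P_t^u(h,D)=\E\Big[\mathbf 1_D(h_{\rm end}(y,a))\exp\Big(-\int\dot g\cdot dW-\frac12\int|\dot g|^2ds\Big)\Big].
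\]
Restrict to the event that $\sup|QW|\le\varepsilon$ and $\int Q^{-1}u\cdot dW\ge0$. This event does not depend on $(y,a)$. By the symmetry $W\mapsto-W$, its probability is at least half that of the first condition, so it is bounded below. On this event $\int Q^{-1}\dot\eta\cdot dW$ is bounded, by integration by parts. The exponential is therefore bounded below. Averaging over $(y,a)\in\mathcal B$ and using \eqref{eq:volume} gives $\mathcal P_t^u(h,D)\gtrsim\Leb(D)$.
\end{proof}

Let $\omega=\nu$ if there are bursts, and $\omega=\mathbf 1\{|x|<R_1\}$ otherwise. In the first case, $\nu(x+y)$ is comparable to $\nu(x)$ for bounded $y$. In both cases, Lemma~\ref{lem:minor} thus gives
\begin{equation}\label{eq:minor}
\mathcal P_t^u(h,\cdot)*\nu\ \gtrsim\ \omega(x)\mathbf 1_{\mathcal Z}(z)\,dx\,dz,\qquad|h|\le2M_1,\quad t\in[T,T+1].
\end{equation}

Next we define the correction. Fix a probability density $\chi\in C_c^\infty(\mathcal Z)$. Let $j_{i,u}=w_ip_{i,u}$, which is a $C^1$ field with values in $\Sub$, and set
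\begin{equation}\label{eq:theta}
\theta_u(x,z)=\chi(z)\,\nabla\cdot j_{1,u}(x)+\sum_{i=2}^k\nabla_{z^i}\cdot\Big(\chi(z)\big[j_{i,u}(x+z^i)-j_{1,u}(x)\big]\Big).
\end{equation}
We identify densities with the corresponding signed measures.

\begin{lemma}\label{lem:theta}
The correction has the following properties.
\begin{enumerate}
\item $|\theta_u(x,z)|\lesssim\|w\|_*\,\omega(x)\mathbf 1_{\mathcal Z}(z)$.
\item The $x^i$-marginal of $\theta_u$ is $\nabla\cdot j_{i,u}$. In particular, $\theta_u$ has total mass zero.
\item $\iint\theta_u(x,z)\,dx\,\mathbb P(du)=0$ for every $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $j_{i,u}$ takes values in $\Sub$, its divergence along $\Sub$ is its full divergence. Hence
\begin{equation}\label{eq:theta2}
\theta_u=\chi(z)\sum_{i=1}^k(\nabla\cdot j_{i,u})(x+z^i)+\sum_{i=2}^k\nabla_{z^i}\chi(z)\cdot\big[j_{i,u}(x+z^i)-j_{1,u}(x)\big].
\end{equation}
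We have $|j_{i,u}|+|\nabla\cdot j_{i,u}|\lesssim\|w\|_*\jb{x}(p_{i,u}+|\nabla p_{i,u}|)$, and $|z^i|\le1$ on $\mathcal Z$. With bursts, Lemma~\ref{lem:tails} gives the first claim. Without bursts, the claim follows from the same lemma and the fact that $j_{i,u}$ vanishes for $|x|>R_1-2$.

For the second claim, integrate \eqref{eq:theta} against $f(x+z^l)$, where $f$ and its gradient are bounded and continuous. After integration by parts, the first term contributes
\[
-\iint\nabla f(x+z^l)\cdot j_{1,u}(x)\,\chi(z)\,dx\,dz .
\]
The terms of the sum with $i\ne l$ contribute zero. If $l\ge2$, the term with $i=l$ contributes
\[
-\iint\nabla f(x+z^l)\cdot\big[j_{l,u}(x+z^l)-j_{1,u}(x)\big]\chi(z)\,dx\,dz .
\]
In every case the total is $-\int\nabla f\cdot j_{l,u}=\int f\,\nabla\cdot j_{l,u}$.

By \eqref{eq:theta2}, the integral in the third claim equals
\[
\sum_{i=2}^k\nabla_{z^i}\chi(z)\cdot\Big(\int w_i\,d\mu_i-\int w_1\,d\mu_1\Big),
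\]
which vanishes by the balance equations.
\end{proof}

A \emph{family} is a measurable map $u\mapsto\pi_u$ into the signed measures on $H$ of total mass one, with $\sup_u\int(1+|h|)\,d|\pi_u|<\infty$. Define
\[
(\pi\mathcal R)_u=\int_0^\infty\lambda e^{-\lambda t}\,\pi_{u^{-t}}\mathcal P_t^u\,dt,\qquad
d(\pi,\pi')=\sup_u\ \sup_{\mathrm{Lip}(f)\le1}\int f\,d(\pi_u-\pi'_u).
\]
If $f$ is $1$-Lipschitz, then $\mathcal P_t^uf$ is $e^{-\alpha t}$-Lipschitz. So $\mathcal R$ contracts $d$ by the factor $\varrho<1$. Convolution with $\nu$ does not increase $d$.

\begin{lemma}\label{lem:fixed}
If $\delta$ is small enough, there is a family $\pi$ of probability measures with
\begin{equation}\label{eq:fixed}
\pi=(\pi\mathcal R)*\nu+\theta/\lambda,\qquad|\theta_u|/\lambda\le(\pi\mathcal R)_u*\nu .
\end{equation}
The $x^i$-marginal of $(\pi\mathcal R)_u$ is $\mu_{i,u}$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of families of probability measures with $\int|h|\,d\pi_u\le M_1$ for all $u$. On $\mathcal M$, the metric $d$ is the supremum over $u$ of the Wasserstein distance, so $\mathcal M$ is complete. If $\pi\in\mathcal M$, then $\pi_u\{|h|\le2M_1\}\ge1/2$. By \eqref{eq:minor},
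\[
(\pi\mathcal R)_u*\nu\ \gtrsim\ \omega(x)\mathbf 1_{\mathcal Z}(z)\,dx\,dz,
\]
with a constant that does not depend on $\pi$. By Lemma~\ref{lem:theta}, we can decrease $\delta$ so that this measure dominates $|\theta_u|/\lambda$, and so that $\int|h|\,|\theta_u|\le\lambda$. Then $(\pi\mathcal R)_u*\nu+\theta_u/\lambda$ is a probability measure. By \eqref{eq:moment}, its first moment is at most $\varrho M_1+K_0+1=M_1$. The map $\pi\mapsto(\pi\mathcal R)*\nu+\theta/\lambda$ is thus a contraction of $\mathcal M$ into itself. Its fixed point satisfies \eqref{eq:fixed}.

To find the marginals, fix $i$. Let $\tilde P_t^u$ and $\mathcal R_i$ be the analogues of $\mathcal P_t^u$ and $\mathcal R$ on $\R^n$ for the single drift $\tilde V_i$. By Lemma~\ref{lem:theta}, the $x^i$-marginal $\pi^i$ of $\pi$ solves
\begin{equation}\label{eq:marginal}
\pi^i=(\pi^i\mathcal R_i)*\nu+\lambda^{-1}\nabla\cdot j_i .
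\end{equation}
By contraction, at most one family of signed measures on $\R^n$ solves this equation. Consider the family
\[
m_u=\mu_{i,u}*\nu+\lambda^{-1}\nabla\cdot j_{i,u}.
\]
It suffices to show that $(m\mathcal R_i)_u=\mu_{i,u}$. For then $m$ solves \eqref{eq:marginal}, so $\pi^i=m$ and $(\pi^i\mathcal R_i)_u=\mu_{i,u}$.

Let $f\in C_c^\infty(\R^n)$ and $f_t=\tilde P_t^uf$. The functions $f_t$ and $\nabla f_t$ are uniformly bounded, and $f_t$ solves the backward equation
\[
\partial_tf_t=(V_i+w_i+u_{-t})\cdot\nabla f_t+\tfrac12\operatorname{tr}(QQ^T\nabla^2f_t).
\]
Let $X$ be the true solution of \eqref{eq:quenched}, so that $X_{-t}$ has law $\mu_{i,u^{-t}}$. It\^o's formula and an integration by parts give
\begin{align*}
\frac{d}{dt}\Big(e^{-\lambda t}\,\E f_t(X_{-t})\Big)
&=e^{-\lambda t}\,\E\Big[(w_i\cdot\nabla f_t)(X_{-t})-\lambda\int f_t(X_{-t}+y)\,\nu(dy)\Big]\\
&=-\lambda e^{-\lambda t}\int f_t\,dm_{u^{-t}} .
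\end{align*}
Integrating over $t\in(0,\infty)$ yields $\int f\,d\mu_{i,u}=\int f\,d(m\mathcal R_i)_u$.
\end{proof}

It remains to turn the fixed point into a noise.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $H\times\mathcal U$, define
\[
\Pi=\pi_u(dh)\,\mathbb P(du),\qquad
\Pi'=((\pi\mathcal R)_u*\nu)(dh)\,\mathbb P(du),\qquad
\Theta^\pm=\lambda^{-1}\theta_u^\pm(h)\,dh\,\mathbb P(du),
\]
where $\theta^\pm$ are the positive and negative parts of $\theta$. By \eqref{eq:fixed}, $\Pi=\Pi'-\Theta^-+\Theta^+$ and $\Theta^-\le\Pi'$. By the third part of Lemma~\ref{lem:theta}, $\Theta^+$ and $\Theta^-$ have the same $z$-marginal.

Define a \emph{correction step} as follows. At the state $(x,z,u)$, with probability $d\Theta^-/d\Pi'$, replace $(x,u)$ by a draw from the conditional law of $(x,u)$ given $z$ under $\Theta^+$. Otherwise do nothing. This step removes $\Theta^-$ and adds $\Theta^+$, so it maps $\Pi'$ to $\Pi$. It never changes $z$.

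A \emph{cycle} started from $(h,u)$ has three stages.
\begin{enumerate}
\item Draw an independent exponential time $T'$ of rate $\lambda$. Run \eqref{eq:joint} on $[0,T']$ with a fresh Brownian motion, and replace $u$ by $u^{T'}$.
\item Add to $x$ an independent draw from $\nu$.
\item Apply the correction step.
\end{enumerate}
Suppose that the cycle starts with law $\Pi$. Since $\mathbb P$ is shift invariant, the law after the first stage is $(\pi\mathcal R)_u(dh)\,\mathbb P(du)$. After the second stage it is $\Pi'$, and after the third it is $\Pi$ again. So there is a stationary two-sided sequence of consecutive cycles.

Concatenate these cycles. Bias their law by the length of one distinguished cycle, and place the time origin uniformly in that cycle. By the Palm inversion theorem~\citep[Chapter~8]{thorisson2000}, the resulting c\`adl\`ag process $(h_t)_{t\in\R}$ is stationary. Its one-time law integrates a test function $f$ to
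\[
\lambda\,\E_\Pi\int_0^{T'}f(h_s)\,ds=\iint f\,d(\pi\mathcal R)_u\,\mathbb P(du).
\]
By Lemma~\ref{lem:fixed}, $x^i_t$ has law $\mu_i$.

The variable $z$ never jumps, and it always obeys the differential equation in \eqref{eq:joint}. Therefore
\[
\tilde\xi_t=x_t^i-x_0^i-\int_0^t\tilde V_i(x_s^i)\,ds
\]
is the same process for every $i$. It is c\`adl\`ag with stationary increments, and $\E|\tilde\xi_t|\lesssim1+|t|$. Its mean is $-t\int\tilde V_i\,d\mu_i=0$. So $\tilde\xi$ is a noise, and $x^i$ is a stationary solution of $dx^i=\tilde V_i(x^i)\,dt+d\tilde\xi$. By the uniqueness in Proposition~\ref{prop:balance}, the stationary distribution of this equation is $\mu_i$. This proves compatibility.

Cycles end at rate $\lambda$, and each correction step acts with probability $\Theta^-(H\times\mathcal U)\lesssim\|w\|_*$. This gives the rate stated after the theorem.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:nonparam}}

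The conditions $\int w\,d\mu_i=0$ define a subspace of codimension at most $nk$. Suppose that $v\in\mathcal V(\alpha,\Lambda)$. For $w$ in this subspace and small $t$, we have $v+tw\in\mathcal V(\alpha/2,2\Lambda)$, and Theorem~\ref{thm:main} applies.

If $\mu$ is not in the span of the $\mu_i$, there is $w\in C_c^\infty(\R^n;\R^n)$ with $\int w\,d\mu_i=0$ for all $i$ and $\int w\,d\mu\ne0$. For small $t\ne0$, the drift $v+tw$ is compatible with $\mu_1,\dots,\mu_k$. It violates the balance equation of $\mu$, so it cannot produce $\mu$ under the new shift. \qed

\subsection*{Proof of Theorem~\ref{thm:count} and Theorem~\ref{thm:activation}}

Fix any noise, and let $X_t^c$ be the stationary solution with drift $v+c$. All these solutions are driven by the same noise. Write $X^c=X_0^c$ and $L=I-\tau AB$. We first describe the dependence on $c$.

\begin{lemma}\label{lem:response}
The following hold.
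\begin{enumerate}
\item Suppose that $\phi'$ is bounded and holomorphic on a strip around the real axis. Then $c\mapsto\E\phi(b\cdot X^c)$ is real analytic on $\R^n$. This function and all its derivatives in $c$ are $C^1$ in $(b,c)$.
\item There is an integrable variable $Y$ with $|X^{Ly}-y|\le Y$ for all $y\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:contract}, $\Delta_t=X_t^{c+e}-X_t^c$ is bounded by a constant times $|e|$. It therefore solves
\[
\Delta_t=e+\int_{-\infty}^t\exp(s-t)\,A\big[\sigma(BX_s^c+B\Delta_s)-\sigma(BX_s^c)\big]\,ds .
\]
By Cauchy's estimate, $\sigma''$ is bounded on a strip. So there are $\gamma<1$ and $\delta_1>0$ such that $\|A\diag(\sigma'(h+B\Delta))B\|\le\gamma$ for all real $h$ and all complex $\Delta$ with $|\Delta|\le\delta_1$. For complex $e$ with $|e|<(1-\gamma)\delta_1$, the right side is a contraction of the ball of radius $\delta_1$ in $C_b(\R;\mathbb C^n)$. Its iterates are holomorphic in $e$. Hence $\Delta_0$ extends holomorphically to this ball of values of $e$, with $|\Delta_0|\le|e|/(1-\gamma)$. All these bounds are deterministic, which gives analyticity of the expectation. They also bound every derivative of $X^c$ in $c$. Differentiating once in $b$ introduces at most a factor $1+|X^c|$, so dominated convergence gives the $C^1$ statement.

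For the second claim, $X_t^{Ly}-y$ has drift $v(x)+A[\rho(Bx+By)-\rho(Bx)]$. This differs from $v$ by a bounded amount, uniformly in $y$. By \eqref{eq:contract}, we can take $Y$ to be $|X^0|$ plus a constant.
\end{proof}

We record a consequence of the second part. Let $f(x)=d_0\cdot x+\sum_mf_m(d_m\cdot x)$ be a finite sum, where the $d_m$ with $m\ge1$ are nonzero and each $f_m$ is continuous and odd with a finite limit $f_m(\infty)$. Then
\begin{equation}\label{eq:signs}
\E f(X^c)=0\ \text{ for all }c\quad\Longrightarrow\quad\sum_mf_m(\infty)\sign(d_m\cdot y)=0
\end{equation}
for every $y$ outside the hyperplanes $d_m^\perp$. Indeed, take $c=sLy$ and let $s\to\infty$. Dividing by $s$ first shows that $d_0=0$, and then dominated convergence gives \eqref{eq:signs}. We also note that the functions $\sign(d\cdot y)$ are linearly independent for pairwise nonparallel vectors $d$, since each jumps across its own hyperplane.

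For a unit vector $b$ and $g\in\R^r$, define
\[
\Psi(b,g;c)=\E\big[\sigma(b\cdot X^c)-g\cdot\sigma(BX^c)\big].
\]
The pair $(b,g)$ ranges over a manifold of dimension $n+r-1$.

\begin{lemma}\label{lem:nonzero}
The following hold.
\begin{enumerate}
\item If $\Psi(b,g;c)=0$ for all $c$, then $(b,g)=\pm(b_j,e_j)$ for some $j$.
\item If $d\perp b_j$ and $\E[\sigma'(b_j\cdot X^c)\,d\cdot X^c-g\cdot\sigma(BX^c)]=0$ for all $c$, then $d=0$ and $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho(\infty)>0$, the first hypothesis and \eqref{eq:signs} give $\sign(b\cdot y)=\sum_lg_l\sign(b_l\cdot y)$. Linear independence of the sign functions proves the first claim.

The second hypothesis reads
\[
\tau(d-B^Tg)\cdot\E X^c+\E[\rho'(b_j\cdot X^c)\,d\cdot X^c]-g\cdot\E\rho(BX^c)=0 .
\]
The function $\rho'$ is integrable and uniformly continuous, so it tends to zero at infinity. Take $c=sLy$ with $b_j\cdot y\ne0$, divide by $s$, and let $s\to\infty$. This gives $\tau(d-B^Tg)=0$, so the first term vanishes identically. Next take $c=sLd$. Then $|b_j\cdot X^c|\le Y$, and the second term is at least
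\[
s|d|^2\,\E\min_{|t|\le Y}\rho'(t)-O(1).
\]
The expectation is positive and the third term is bounded, so $d=0$. Now \eqref{eq:signs} gives $g=0$.
\end{proof}

\begin{lemma}\label{lem:span}
For almost every $C$, Assumption~\ref{ass:span} holds with $\Sub=\im A$.
\end{lemma}

\begin{proof}
We have $V_i(x)=-x+A[\sigma(Bx+Bx_i^*)-\sigma(Bx_i^*)]$, which gives the first condition. The map $c_i\mapsto x_i^*$ is a bi-Lipschitz bijection. So for almost every $C$ and each $j$, the numbers $b_j\cdot x_1^*,\dots,b_j\cdot x_k^*$ are distinct.

Suppose that $\sum_{i\ge2}y_i\cdot(V_i-V_1)\equiv0$ with $y_i\in\im A$, and put $y_1=-\sum_{i\ge2}y_i$. Since $B$ is onto, the function $\sum_{i,j}(a_j\cdot y_i)\,\sigma(h_j+b_j\cdot x_i^*)$ is constant in $h\in\R^r$. Differentiating in $h_j$ and using $\sum_iy_i=0$ gives
\[
\sum_i(a_j\cdot y_i)\,\rho'(t+b_j\cdot x_i^*)=0\quad\text{for all }t .
\]
The Fourier transform of $\rho'$ is nonzero near the origin, so distinct translates of $\rho'$ are linearly independent. Thus $A^Ty_i=0$, and so $y_i=0$ for all $i$.
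\end{proof}

We will use the following standard fact. If $f_1,\dots,f_m$ are linearly independent real analytic functions on $\R^n$, then the $k\times m$ matrix $(f_l(c_i))$ has rank $\min(k,m)$ for almost every $C$. This holds because one of its maximal minors is a nonzero analytic function of $C$.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For $(\tilde A,\tilde B)\in\mathcal N$, the balance equations are
\[
\tilde A\,\E\sigma(\tilde BX^{c_i})=A\,\E\sigma(BX^{c_i}),\qquad i=1,\dots,k .
\]
By the second part of Lemma~\ref{lem:nonzero} with $d=0$, the components of $c\mapsto\E\sigma(BX^c)$ are linearly independent. For $k\ge r$ and almost every $C$, the right sides therefore span $\im A$, which forces $\im\tilde A=\im A$.

Whenever $\im\tilde A=\im A$, write $\tilde A=A\Gamma^{-1}$, and let $g_j$ be the rows of the invertible matrix $\Gamma$. The balance equations then separate by neuron:
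\begin{equation}\label{eq:neuron}
\Psi(\tilde b_j,g_j;c_i)=0\qquad\text{for all } i\le k,\ j\le r .
\end{equation}

\emph{Part 1.} Call $C$ bad if there is a pair $(b,g)$ such that $\Psi(b,g;\cdot)$ vanishes at $c_1,\dots,c_k$ but not identically. By analyticity, each of these zeros has finite order. So there are multi-indices $m_i$ with
\[
\partial_c^{m_i}\Psi(b,g;c_i)=0,\qquad\nabla_c\partial_c^{m_i}\Psi(b,g;c_i)\ne0,\qquad i=1,\dots,k .
\]
For fixed $m_1,\dots,m_k$, these conditions define a $C^1$ manifold of triples $(b,g,C)$. Its dimension is $(n+r-1)+nk-k$, which is less than $nk$ when $k\ge n+r$. Its projection to $\R^{n\times k}$ is then a null set. There are countably many choices of multi-indices, so almost no $C$ is bad.

If $C$ is not bad, then \eqref{eq:neuron} and Lemma~\ref{lem:nonzero} show that each $(\tilde b_j,g_j)$ equals $\pm(b_l,e_l)$ for some $l$. Since $\Gamma$ is invertible, it is a signed permutation matrix, and $\tilde B=\Gamma B$.

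\emph{Parts 2 and 3.} By the second part of Lemma~\ref{lem:nonzero}, the $n+r-1$ partial derivatives of $\Psi$ in $(b,g)$ at $(b_j,e_j)$ are linearly independent functions of $c$. They are analytic by the bounds in the proof of Lemma~\ref{lem:response}. So for almost every $C$, the map
\[
(b,g)\mapsto(\Psi(b,g;c_i))_{i\le k}
\]
has rank $\min(k,n+r-1)$ at each $(b_j,e_j)$. If $k=n+r-1$, these zeros are isolated, which proves part 2.

If $k\le n+r-2$, the implicit function theorem shows that near $(A,B)$ the solutions of \eqref{eq:neuron} form a $C^1$ manifold of dimension $r(n+r-1-k)$. For such a solution, $w=\tilde v-v$ takes values in $\im A$. Since $\sigma'$ and $\sigma''$ are bounded,
\[
\|w\|_*\lesssim\|\tilde A-A\|+\|\tilde B-B\|.
\]
All networks close to $(A,B)$ lie in a common class $\mathcal V(\alpha,\Lambda)$. By Lemma~\ref{lem:span} and Theorem~\ref{thm:main}, every solution close enough to $(A,B)$ is compatible. This proves part 3.
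\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:activation}]
\emph{Part 1.} For $s>0$ and $l=1,\dots,k$, define the odd functions
\[
\phi_l(t)=e^{-(t-ls)^2}-e^{-(t+ls)^2}.
\]
Fix $j$, and consider the trial shifts $c_i'=is\,Lb_j$ for $i=1,\dots,k$. By Lemma~\ref{lem:response}, $|b_j\cdot X^{c_i'}-is|\le Y$. As $s\to\infty$, the off-diagonal entries of the matrix $(\E\phi_l(b_j\cdot X^{c_i'}))_{i,l}$ tend to zero, and the diagonal entries are at least $\E e^{-Y^2}-o(1)$. Fix $s$ so that this matrix is invertible for every $j$. The analytic functions $c\mapsto\E\phi_l(b_j\cdot X^c)$ are then linearly independent. So for almost every $C$, the matrix $(\E\phi_l(\tilde b_j\cdot X^{c_i}))_{i,l}$ is invertible at $\tilde b_j=b_j$, and by continuity for $\tilde b_j$ near $b_j$.

Given $(\tilde A,\tilde B)$ near $(A,B)$ with $\tilde A=A\Gamma^{-1}$, solve the linear equations
\[
\sum_{l=1}^kt_{jl}\,\E\phi_l(\tilde b_j\cdot X^{c_i})=-\Psi(\tilde b_j,g_j;c_i),\qquad i=1,\dots,k,
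\]
and put $\tilde\sigma_j=\sigma+\sum_lt_{jl}\phi_l$. These activations are sigmoidal, and the drift \eqref{eq:competitor} satisfies the balance equations. As $(\tilde A,\tilde B)\to(A,B)$, the right sides tend to zero, and so do the coefficients $t_{jl}$. Hence the drifts stay in a common class $\mathcal V(\alpha,\Lambda)$, and $\|\tilde v-v\|_*\to0$. Since $\tilde v-v$ takes values in $\im A$, Lemma~\ref{lem:span} and Theorem~\ref{thm:main} give compatibility.

\emph{Part 2.} By Lemma~\ref{lem:response}, the map $c\mapsto\E(\tilde v-v)(X^c)$ is analytic. It vanishes at the observed shifts, hence on an open set, and hence everywhere. Write $\tilde\rho_j$ for the bounded part of $\tilde\sigma_j$. Applying \eqref{eq:signs} to each coordinate gives
\[
\sum_{j=1}^r\tilde a_j\,\tilde\rho_j(\infty)\sign(\tilde b_j\cdot y)=\rho(\infty)\sum_{j=1}^ra_j\sign(b_j\cdot y).
\]
The right side jumps across $r$ distinct hyperplanes. After a permutation we therefore have $\tilde b_j=\pm b_j$. Comparing the jumps gives $\tilde a_j\,\tilde\rho_j(\infty)=\pm a_j\,\rho(\infty)$.
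\end{proof}

\end{document}
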